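# The Number of Orderings Needed for Lagrangian Multipliers of Equality Constraints in Linear Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In set-valued vector optimization, generalized subconvexlikeness can be imposed on an equality constraint by ordering its range space $W$. We determine how many orderings must be tested to guarantee a Lagrangian multiplier. We assume a Slater-type qualification, generalized subconvexlikeness along a ray below the minimal value, and that some Lagrangian bound is better than deleting the equality constraint. If the value function is lower semicontinuous on finite-dimensional subspaces, the least number is $m+1$ for $\dim W=m$ and the dominating number $\mathfrak d$ for $\dim W=\aleph_0$. In uncountable dimension, all orderings together do not suffice. The number is also found under three other regularity conditions.

**Key words:** Generalized subconvexlikeness, equality constraints, ordering cones, Lagrangian multipliers, real linear spaces.

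## 1. Introduction

Multiplier rules for set-valued vector optimization have been proved under steadily weaker convexity assumptions. Corley [1] worked with cone-convex maps and Li [2] with subconvexlike ones. Schrage [3] compared and extended several rules for inequality constraints. Equality constraints were treated by Adán and Novo [4] and by Zeng [5]. Huang and Li [6] considered both kinds of constraints in real linear spaces under generalized subconvexlikeness. To state that assumption, they order the range space $W$ of the equality constraint by a cone $W_+$.

The constraint $O\in H(x)$ does not refer to $W_+$, so this cone is not among the data of the problem. Moreover, the proofs in [6] use a further assumption that makes the equality constraint redundant (Remark 3.1). We drop that assumption, let $W_+$ vary, and ask:

*For how many orderings of $W$, fixed independently of the problem, must generalized subconvexlikeness be checked?*

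For ordinary convexity two are enough, because a single-valued map that is convex for both $W_+$ and $-W_+$ is affine.

We keep the constraint qualification of [6] and impose generalized subconvexlikeness at the reference points on a ray below the minimal value. We also assume that some Lagrangian bound improves on deleting the equality constraint. Remarks 4.1 and 5.1 show why the last two assumptions are needed. The answer then depends on $\dim W$ and on the regularity of the value function. Theorem 4.3 gives it in every dimension for four regularity conditions, none of which requires a given topology on $W$. Whenever a sufficient family of orderings exists, we characterize all such families.

The closest earlier ideas that we know are the relaxation of each equality according to the sign of its multiplier, used by Kocis and Grossmann [7], and the work of Xia, Wang and Sheu [8] on passing from one quadratic inequality to one quadratic equality. The topological tools in Section 2 are known and are credited there. Section 3 proves the multiplier rules, Section 4 counts the orderings, and Section 5 treats subconvexlike maps with finitely many equality constraints.

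## 2. Notations and Preliminaries

All linear spaces are real, and $O$ is the zero element. We write $A^i$ for the algebraic interior of $A$ and put $\operatorname{cone}A=\{\lambda a:\lambda\ge0,\ a\in A\}$. A star marks the algebraic dual of a space or the dual of a cone.

An *ordering* of a linear space $X$ is a pointed convex cone $P\ni O$ with $P^i\neq\emptyset$. The set $P^i$ is convex, equals its own algebraic interior, and contains $P+P^i$. Every nonzero element of $P^*$ is positive on $P^i$. If $X\ne\{O\}$, then $O\notin P^i$.

A *ball* is a set $\{p<1\}$, where $p$ is any norm on $X$. Finite-dimensional spaces carry their usual topology and a Euclidean norm $|\cdot|$ with unit sphere $S$. In such a space, an *open cone* is a nonempty open subset of $X\setminus\{O\}$ that is invariant under positive scalars.

**Definition 2.1** Let $D$ be a nonempty set. A map $\Phi:D\to2^X$ with nonempty values is *$P$-subconvexlike* if $\Phi(D)+P^i$ is convex. It is *generalized $P$-subconvexlike* if $\operatorname{cone}\Phi(D)+P^i$ is convex.

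The second set equals $\bigcup_{\lambda>0}\lambda(\Phi(D)+P^i)$, so every translate of a subconvexlike map is generalized subconvexlike. If $\Phi(D)$ meets $-P^i$, this set is all of $X$, and $\Phi$ is again generalized subconvexlike.

**Lemma 2.1** (See [6, Lemma 2.4]) Let $X\ne\{O\}$. If $\Phi$ is generalized $P$-subconvexlike and $\Phi(D)\cap(-P^i)=\emptyset$, then some nonzero element of $P^*$ is nonnegative on $\Phi(D)$.

**Lemma 2.2** (See [9]) Let $\dim X\le\aleph_0$. If $O\in A\subset X$ and $A$ meets every finite-dimensional subspace in a relatively open set, then $A$ contains a ball.

**Proof.** Let $(b_j)$ be a basis. By compactness, we can choose $r_1,r_2,\dots>0$ successively so that each box $\{\sum_{j\le n}s_jb_j:|s_j|\le r_j\}$ lies in $A$. Take the norm $\max_j|s_j|/r_j$. $\square$

The next lemma is the conical quasi-continuity of linearly continuous functions; see Banakh and Maslyuchenko [10]. Its proof uses the Kuratowski–Ulam theorem [11, Theorem 8.41]: a set with the Baire property in a product of two Polish spaces is meagre if and only if comeagre many of its sections are meagre.

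**Lemma 2.3** Let $U$ be a ball in a finite-dimensional space. Let $f:U\to[-\infty,\infty]$ be continuous on $U\cap L$ for every line $L$, and let $f(O)>t$. Then every open cone $V$ contains an open cone $V'$ such that $f\ge t$ on $\{w\in V':|w|<r\}$ for some $r>0$.

**Proof.** A separately continuous function on a box is Borel. Indeed, rounding the first coordinate to finer and finer grids gives, by induction on the dimension, Borel functions converging pointwise to it. Hence $E=\{f<t\}$ is Borel.

The increasing sets
$$S_n=\{u\in S\cap V: su\in U\setminus E\text{ for }0<s<1/n\}$$
cover $S\cap V$. Choose $n$ so large that $S_n$ is nonmeagre and $\{|w|<1/n\}\subset U$. There is a nonempty relatively open $\Omega\subset S\cap V$ such that $S_n$ is nonmeagre in every nonempty open subset of $\Omega$. In polar coordinates, put $\Sigma=\Omega\times(0,1/n)$.

Suppose that $a\in E\cap\Sigma$. Then $E\cap\Sigma$ contains an initial segment of every ray from $a$. By the Kuratowski–Ulam theorem in polar coordinates at $a$, it is nonmeagre. Being Borel, it is comeagre in some open box $\Omega'\times J\subset\Sigma$. The same theorem shows that $S_n\cap\Omega'$ is meagre, a contradiction. Thus $f\ge t$ on $\Sigma$. $\square$

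## 3. Optimality Conditions

Let $Y\neq\{O\}$ and $Z$ have orderings $Y_+$ and $Z_+$, and let $W\ne\{O\}$ be a linear space. Let $F,G,H$ be maps on $D$ whose values are nonempty subsets of $Y,Z,W$, respectively. Put $I(x)=F(x)\times G(x)\times H(x)$. We study the problem
$$\min F(x)\quad\text{subject to}\quad G(x)\cap(-Z_+)\ne\emptyset,\quad O\in H(x),\quad x\in D. \tag{P}$$

Let $K$ be its feasible set. Fix $e\in Y_+^i$ and a weak minimizer $(x_0,y_0)$, so that $x_0\in K$, $y_0\in F(x_0)$ and $(y_0-F(K))\cap Y_+^i=\emptyset$. The qualification used in [6] is:

**(CQ)** $O\in(H(D))^i$, and $I(D)$ contains a point $(y',z',O)$ with $-z'\in Z_+^i$.

For an ordering $C$ of $W$, put $P_C=Y_+\times Z_+\times C$. Our convexity assumption is:

**(A$_C$)** For every $t<0$, the map $(F-y_0-te)\times G\times H$ is generalized $P_C$-subconvexlike.

It holds, in particular, when $I$ is $P_C$-subconvexlike.

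The *value function* $v:W\to[-\infty,\infty]$ is
$$v(w)=\inf\{t:\ \exists\,(y,z,w)\in I(D)\text{ with } y_0+te-y\in Y_+,\ -z\in Z_+\}.$$
Weak minimality gives $v(O)=0$. The number $\mu=\inf_W v$ is the value obtained when the equality constraint is deleted.

Let $\Delta$ be the set of $\xi=(y^*,z^*,w^*)\in Y_+^*\times Z_+^*\times W^*$ with $\langle e,y^*\rangle=1$. Put
$$d(\xi)=\inf_{(y,z,w)\in I(D)}\big(\langle y-y_0,y^*\rangle+\langle z,z^*\rangle+\langle w,w^*\rangle\big),\qquad \delta=\sup_\Delta d .$$
The definitions give
$$v(w)+\langle w,w^*\rangle\ge d(\xi)\qquad(w\in W,\ \xi\in\Delta), \tag{1}$$
so $\delta\le0$.

**Definition 3.1** A *multiplier* is a triple $\xi\in\Delta$ with $d(\xi)=0$. The equality constraint is *priced* if $\delta>\mu$.

We consider four regularity conditions.

- **(R1)** For every $t<0$ there is a ball on which $v>t$.
- **(R2)** For some ball $U$, $v$ is lower semicontinuous on $U\cap E$ for every finite-dimensional subspace $E$.
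- **(R3)** For some ball $U$, $v$ is continuous on $U\cap L$ for every line $L$.
- **(R4)** For some ball $U$, $v$ is lower semicontinuous on $U\cap L$ for every line $L$.

If a multiplier exists, then (R1) holds by (1), and the constraint is priced unless $\mu=0$.

**Lemma 3.1** Assume (CQ).

(a) If $z^*\in Z_+^*$, $w^*\in W^*$ and $\langle z,z^*\rangle+\langle w,w^*\rangle\ge0$ on $I(D)$, then $z^*=O$ and $w^*=O$.

(b) If $\delta>-\infty$, then $d(\xi)=\delta$ for some $\xi\in\Delta$. In particular, a multiplier exists if and only if $\delta=0$.

**Proof.** (a) The point $(y',z',O)$ forces $z^*=O$. Then $w^*$ is nonnegative on the absorbing set $H(D)$, so $w^*=O$.

(b) For real $r<\delta$, the set $\Delta_r=\{\xi\in\Delta:d(\xi)\ge r\}$ is nonempty and closed under pointwise convergence. We show that it is pointwise bounded.

For each $y$ there is $k$ with $ke\pm y\in Y_+$, so $|\langle y,y^*\rangle|\le k$. Next,
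$$0\le\langle -z',z^*\rangle\le\langle y'-y_0,y^*\rangle-r.$$
Since $-z'\in Z_+^i$, this bounds $z^*$ at each point in the same way. Finally, for each $w$ there are $\eta>0$ and points $(y_\pm,z_\pm,\pm\eta w)\in I(D)$. They give
$$\pm\eta\langle w,w^*\rangle\ge r-\langle y_\pm-y_0,y^*\rangle-\langle z_\pm,z^*\rangle.$$

By Tychonoff's theorem, the nested sets $\Delta_r$ are compact. Hence they have a common point. $\square$

**Lemma 3.2** Assume (CQ) and $\delta<0$.

(a) If (A$_C$) holds, then $\inf\{v(-c):c\in C^i\}\le\delta$.

(b) If the constraint is priced, there is $w^*\neq O$ with $v+w^*\ge\delta$ and the following property. Whenever (A$_C$) holds and $\varepsilon>0$, some $c\in C^i$ satisfies
$$v(-c)<\delta+\varepsilon,\qquad\langle c,w^*\rangle<\varepsilon. \tag{2}$$

**Proof.** (a) Let $\delta<t<0$, and suppose that the image of $(F-y_0-te)\times G\times H$ misses $-P_C^i$. Lemma 2.1 gives a nonzero $(y^*,z^*,w^*)\in P_C^*$ that is nonnegative on this image. By Lemma 3.1(a), $y^*\ne O$. After normalization we obtain $\xi\in\Delta$ with $d(\xi)\ge t>\delta$, which is impossible. So the image meets $-P_C^i$, and $v(-c)\le t$ for some $c\in C^i$.

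(b) Take $\xi$ from Lemma 3.1(b). By (1), $v+w^*\ge\delta$. Since $\mu<\delta$, we have $w^*\neq O$. Part (a) gives the first inequality in (2), and the second follows from $\langle c,w^*\rangle\le v(-c)-\delta$. $\square$

**Definition 3.2** Let $\mathcal C$ be a family of orderings of $W$.

(a) $\mathcal C$ is *dominating* if, for every nonzero $w^*\in W^*$ and every norm $p$, there are $C\in\mathcal C$ and $k>0$ such that
$$p(c)\le k\langle c,w^*\rangle\qquad(c\in C). \tag{3}$$

(b) For $\dim W<\infty$, $\mathcal C$ is *refining* if every half-space $\{w^*>0\}$, $w^*\ne O$, contains an open cone $V$ such that every open cone $V'\subset V$ contains $C^i$ for some $C\in\mathcal C$.

**Theorem 3.1** Assume that

(i) (CQ) holds and the equality constraint is priced;

(ii) (A$_C$) holds for every $C$ in a dominating family;

(iii) either (R1) holds, or (R2) holds and $\dim W\le\aleph_0$.

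Then (P) has a multiplier.

**Proof.** Lemma 2.2, applied to $U\cap\{v>t\}$, reduces the second case of (iii) to the first.

Suppose that $\delta<0$, and take $w^*$ from Lemma 3.2(b). Choose a norm $p$ with $v>\delta/2$ on $\{p<1\}$, and then $C$ and $k$ as in (3). For $\varepsilon<\min\{1/k,-\delta/2\}$, the point $c$ in (2) satisfies $p(-c)<1$ and $v(-c)<\delta/2$. This is a contradiction. Hence $\delta=0$, and Lemma 3.1(b) applies. $\square$

**Theorem 3.2** Assume that

(i) (CQ) holds and the equality constraint is priced;

(ii) $\dim W<\infty$, and (A$_C$) holds for every $C$ in a refining family;

(iii) (R3) holds.

Then (P) has a multiplier.

**Proof.** Suppose that $\delta<0$. Take $w^*$ from Lemma 3.2(b) and $V$ from Definition 3.2(b). After shrinking $V$, we have $|w|<k\langle w,w^*\rangle$ on $V$ for some $k>0$.

Lemma 2.3 gives an open cone $V'\subset V$ and $r>0$ such that $v(-w)\ge\delta/2$ for $w\in V'$ with $|w|<r$. Choose $C$ in the family with $C^i\subset V'$. Then (2) is impossible for $\varepsilon<\min\{r/k,-\delta/2\}$. $\square$

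**Corollary 3.1** Under the assumptions of Theorem 3.1 or 3.2, there are linear operators $T:Z\to Y$ and $M:W\to Y$ with $T(Z_+)\subset Y_+$ and $O\in T(G(x_0))\cap M(H(x_0))$, such that $(x_0,y_0)$ is a weak minimizer of $F(x)+T(G(x))+M(H(x))$ on $D$.

**Proof.** As in [6], take a multiplier and put $Tz=\langle z,z^*\rangle e$ and $Mw=\langle w,w^*\rangle e$. For $z_0\in G(x_0)\cap(-Z_+)$, the point $(y_0,z_0,O)$ shows that $\langle z_0,z^*\rangle=0$. Thus $y_0$ is a value of the Lagrangian at $x_0$. Every value $y$ of the Lagrangian satisfies $\langle y-y_0,y^*\rangle\ge0$, so $y_0-y\notin Y_+^i$. $\square$

**Remark 3.1** The proofs in [6] use (CQ), generalized subconvexlikeness of $(F-y_0)\times G\times H$ for one ordering, and the assumption $G(D\setminus K)\cap(-Z_+^i)=\emptyset$. The projection $(F-y_0)\times G$ is then generalized subconvexlike, and its image misses $-(Y_+\times Z_+)^i$. Lemmas 2.1 and 3.1(a) give a multiplier with $w^*=O$, so $\mu=0$ by (1). The theorems above concern the remaining case $\mu<0$.

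## 4. The Number of Orderings

**Definition 4.1** Let $j\in\{1,2,3,4\}$. A family $\mathcal C$ of orderings of $W$ is *$j$-sufficient* if a multiplier exists for every problem (P) with this space $W$, and every weak minimizer, for which (CQ) and (R$j$) hold, the constraint is priced, and (A$_C$) holds for all $C\in\mathcal C$.

Scalar problems will give all the lower bounds. For $f:W\to\mathbb R$ with $f(O)=0$, let $(P_f)$ be the problem with
$$D=W,\quad Y=\mathbb R,\quad Y_+=\mathbb R_+,\quad e=1,\quad Z=\{O\},\quad F(x)=\{f(x)\},\quad H(x)=\{x\}.$$
We omit the $Z$-coordinate. The weak minimizer is $(O,0)$, (CQ) holds, and $v=f$.

**Lemma 4.1** Let $g\le f$ be a real convex function. Suppose that for all $x\in W$ and $\varepsilon>0$ there is $c\in C$ with $f(x-c)<g(x)+\varepsilon$. Then the map $I$ of $(P_f)$ is $P_C$-subconvexlike.

**Proof.** The set $I(D)+P_C^i$ lies in the convex set $\{(g(x),x):x\in W\}+P_C^i$. Conversely, for $\varepsilon>0$ and $c'\in C^i$, choose $c$ as in the hypothesis. Then $(g(x)+\varepsilon,x+c')\in(f(x-c),x-c)+P_C^i$. $\square$

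**Lemma 4.2** Let $\ell\in W^*\setminus\{O\}$. Let $\varphi:W\to[0,1]$ vanish at $O$ and take the value $1$, and put $f=-\ell-\varphi$. Then $(P_f)$ has a priced constraint and no multiplier. For an ordering $C$ and a point $x$, consider the condition
$$\text{for every }\varepsilon>0\text{ there is }c\in C^i\text{ with }\ell(c)<\varepsilon\text{ and }\varphi(x-c)=1. \tag{4}$$

(a) If (4) holds for every $x$, then $I$ is $P_C$-subconvexlike.

(b) If (4) holds for $x=O$, then (A$_C$) holds.

**Proof.** Since $\varphi$ is bounded, $\mu=-\infty$, and $f+w^*$ is bounded below only for $w^*=\ell$. Hence $\delta=-1$.

(a) Apply Lemma 4.1 with $g=-\ell-1$.

(b) Let $-1<t<0$. Condition (4) with $\varepsilon=1+t$ gives $c\in C^i$ with $f(-c)<t$. The image of $x\mapsto(f(x)-t,x)$ therefore meets $-P_C^i$, and this map is generalized subconvexlike.

Now let $t\le-1$. The image lies in the half-space $\Pi=\{(s,w):s+\ell(w)\ge0\}$. For $(s,w)\in\Pi$, $s'>0$ and small $\lambda>0$,
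$$\lambda\big(f(w/\lambda)-t\big)\le s+\lambda|t|<s+s'.$$
So the sum of $P_C^i$ and the cone generated by the image equals $\Pi+P_C^i$, which is convex. $\square$

**Theorem 4.1**

(a) Every $j$-sufficient family is dominating. The converse holds for $j=1$, for $j=2$ when $\dim W\le\aleph_0$, and for all $j$ when $\dim W=1$.

(b) For $2\le\dim W<\infty$, a family is $3$-sufficient if and only if it is refining.

**Proof.** Sufficiency follows from Theorems 3.1 and 3.2, since in dimension one both (R3) and (R4) imply (R2). We prove necessity.

(a) Suppose that (3) fails for a functional $\ell\neq O$ and a norm $p$, for all $C\in\mathcal C$ and all $k$. Put $\varphi=\min\{1,p\}$. Then $f=-\ell-\varphi$ satisfies (R1)–(R4).

Fix $C\in\mathcal C$, $x\in W$ and $\varepsilon>0$. For every $k>0$, some $c\in C\setminus\{O\}$ satisfies $p(c)>k\ell(c)$. Scale it so that $p(c)=p(x)+2$. For large $k$ we obtain $\ell(c)<\varepsilon$ and $p(x-c)>1$. Adding a small element of $C^i$ preserves both inequalities. Thus (4) holds, and Lemma 4.2(a) shows that $\mathcal C$ is not $j$-sufficient.

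(b) Suppose that $\mathcal C$ is not refining. Then there is $\ell\ne O$ such that every open cone in $\{\ell>0\}$ has an open subcone containing no $C^i$ with $C\in\mathcal C$. Take a maximal disjoint family of such subcones. Its union is dense in $\{\ell>0\}$.

Let $N$ be the set of $u\in S$ with $\ell(u)\ge0$ that lie outside this union. It is closed and nowhere dense in $S$. It is nonempty because it contains $S\cap\ker\ell$. Put $\rho(u)=\operatorname{dist}(u,N)$, $\varphi(O)=0$, and
$$\varphi(-ru)=\max\Big\{\min\{1,r\},\ \frac{2r\rho(u)}{r^2+\rho(u)^2}\Big\}\qquad(r>0,\ u\in S).$$
This function has values in $[0,1]$, is continuous off $O$, and tends to $0$ along every ray to $O$. So $f=-\ell-\varphi$ satisfies (R3). We verify (4) at $x=O$ for each $C\in\mathcal C$.

*First case.* Some $u\in C^i\cap S$ has $\ell(u)\le0$. Take $c=u$.

*Second case.* $C^i\subset\{\ell>0\}$. The connected set $C^i$ lies in no member of the disjoint family, so it does not lie in their union. Hence it meets $N$. Since $C^i$ is open and $N$ is closed and nowhere dense, there are $u\in C^i\cap S$ with $\rho(u)$ positive and arbitrarily small. Take $c=\rho(u)u$.

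By Lemma 4.2(b), $\mathcal C$ is not $3$-sufficient. $\square$

**Theorem 4.2** The family of all orderings of $W$ is not $j$-sufficient in any of the following cases:

(i) $j=2$ and $\dim W$ is uncountable;

(ii) $j\in\{3,4\}$ and $\dim W$ is infinite;

(iii) $j=4$ and $2\le\dim W<\infty$.

In each case there is a counterexample that is subconvexlike for every ordering.

**Proof.** The set $\{x-c:c\in C^i,\ \ell(c)<\varepsilon\}$ is nonempty, convex and equal to its algebraic interior. By Lemma 4.2(a), it is enough to find $\varphi$ of the required regularity that takes the value $1$ on every nonempty convex set $A$ with $A=A^i$. Such a set meets every finite-dimensional affine subspace in a relatively open set. Fix $a\in A$, and let $w_\alpha$ denote coordinates in a basis $(b_\alpha)$. We adapt three classical examples.

(i) Put $\varphi(w)=\min\{1,\sum_\alpha|w_\alpha|^{1/2}\}$, which is continuous on finite-dimensional subspaces. For each $\alpha$, there is a positive integer $n$ with $a+b_\alpha/n\in A$. Since the basis is uncountable, one $n$ serves infinitely many $\alpha$ outside the support of $a$. The mean of $n$ of these points lies in $A$ and has $n$ coordinates equal to $n^{-2}$. At this mean, $\varphi=1$.

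(ii) The Genocchi–Peano function
$$\psi(s,t)=\frac{2s^2|t|}{s^4+t^2},\qquad\psi(0,0)=0,$$
has values in $[0,1]$ and is continuous on every line. Also $\psi(s,s^2)=1$ for $s\ne0$. Choose distinct basis vectors $b_1,b_2,\dots$ and put $\varphi(w)=\max_n\psi(w_{2n-1},w_{2n})$.

On a given line only finitely many terms are nonzero, so $\varphi$ is continuous there. Choose $n$ with $a_{2n-1}=a_{2n}=0$. For small $s\neq 0$, the point $a+sb_{2n-1}+s^2b_{2n}$ lies in $A$, and $\varphi$ equals $1$ at it.

(iii) Choose one point from each member of a countable base of nonempty open sets, avoiding $O$, the earlier points, and the lines through pairs of earlier points. Let $\varphi$ be the indicator function of the resulting dense set. Each line contains at most two of its points, so $-\ell-\varphi$ is lower semicontinuous on lines. $\square$

Let $\mathbb N=\{1,2,\dots\}$. For an infinite cardinal $\kappa$, let $\operatorname{cof}(\mathbb N^\kappa)$ be the least size of a *cofinal* set of functions $\kappa\to\mathbb N$, meaning that every such function lies pointwise below a member. A diagonal argument gives $\operatorname{cof}(\mathbb N^\kappa)>\kappa$. For $\kappa=\aleph_0$ this cardinal is the dominating number $\mathfrak d$ [12].

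**Theorem 4.3** The least size of a $j$-sufficient family is given by the following table. "None" means that no family is sufficient.

| | $\dim W=1$ | $2\le\dim W=m<\infty$ | $\dim W=\aleph_0$ | $\dim W=\kappa>\aleph_0$ |
|---|---|---|---|---|
| (R1) | $2$ | $m+1$ | $\mathfrak d$ | $\operatorname{cof}(\mathbb N^\kappa)$ |
| (R2) | $2$ | $m+1$ | $\mathfrak d$ | none |
| (R3) | $2$ | $\aleph_0$ | none | none |
| (R4) | $2$ | none | none | none |

**Proof.** By Theorems 4.1 and 4.2, it remains to find the least sizes of refining and dominating families.

*Refining families.* For $m\ge2$, every open cone contains infinitely many disjoint open cones, so a refining family is infinite. The cones generated by closed Euclidean balls that have rational centre and radius and omit $O$ form a countable refining family.

*Dominating families in dimension $m<\infty$.* The count is that of positive spanning sets [13]. Given orderings $C_1,\dots,C_m$, choose nonzero $c_j\in C_j$. Some $w^*\ne O$ vanishes at $c_1,\dots,c_{m-1}$ and is nonpositive at $c_m$. For this functional, (3) fails on every $C_j$.

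Conversely, let $u_1,\dots,u_m$ be a basis and put $u_0=-\sum_{j\ge1}u_j$. By compactness, there is $\eta$ with $0<\eta<\min_j|u_j|$ such that $\max_j\langle u_j,w^*\rangle\ge2\eta|w^*|$ for all $w^*$. Put
$$C_j=\operatorname{cone}\{u_j+b:|b|\le\eta\},\qquad j=0,\dots,m.$$
These are orderings. Each $w^*\ne O$ is at least $\eta|w^*|$ on one of the generating sets, and every norm is bounded there. This gives (3).

*Dominating families in infinite dimension $\kappa$.* Fix a basis $(b_\alpha)_{\alpha<\kappa}$, and let $\mathcal C$ be dominating. For $C\in\mathcal C$, choose $c_C\in C^i$ and $h_C:\kappa\to\mathbb N$ with $h_C(\alpha)c_C-b_\alpha\in C$ for all $\alpha$.

Given $g:\kappa\to\mathbb N$, define $w^*$ by $\langle b_\alpha,w^*\rangle=g(\alpha)$. It is nonnegative on some $C\in\mathcal C$, so $g\le\langle c_C,w^*\rangle h_C$. Hence the functions $nh_C$, with $n\in\mathbb N$ and $C\in\mathcal C$, are cofinal. Since $\operatorname{cof}(\mathbb N^\kappa)$ is uncountable, $|\mathcal C|\ge\operatorname{cof}(\mathbb N^\kappa)$.

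Conversely, let $\mathcal H$ be a cofinal set of least size. For $h\in\mathcal H$, put $p_h(w)=\sum_\alpha h(\alpha)|w_\alpha|$. Consider the cones
$$\operatorname{cone}\{\sigma b_\alpha+b:\ p_h(b)\le1/n\}\qquad(h\in\mathcal H,\ \alpha<\kappa,\ \sigma=\pm1,\ n\ge2).$$
Each has $\sigma b_\alpha$ in its algebraic interior. Each is pointed, because $\sigma w_\alpha\ge1/2$ on its generating set. There are at most $|\mathcal H|$ of them.

Given $w^*\ne O$ and a norm $p$, choose $h$ with $p(w)\le p_h(w)$ and $|\langle w,w^*\rangle|\le p_h(w)$ for all $w$. Then choose $\alpha,\sigma,n$ with $\langle\sigma b_\alpha,w^*\rangle\ge2/n$. On the corresponding generating set, $w^*\ge1/n$ and $p\le h(\alpha)+1$. This gives (3). $\square$

In particular, whether some family of $\aleph_1$ orderings of the space of real polynomials is $2$-sufficient is independent of ZFC, because the equality $\mathfrak d=\aleph_1$ is independent [12].

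**Remark 4.1** The ray in (A$_C$) cannot be replaced by the single reference point $y_0$. In Lemma 4.2, take a norm $p$ with $p(w)\ge|\ell(w)|$ for all $w$, and put $\varphi=\min\{1,2p\}$. Then $f$ satisfies (R1)–(R4), and $f(w)<0$ for $0<p(w)<1/2$. So $I(D)$ meets $-P_C^i$ for every ordering $C$. Thus $I$ is generalized subconvexlike for every ordering and the constraint is priced, but there is no multiplier.

## 5. Lagrangian Multipliers for Subconvexlike Maps

Throughout this section, $\dim W<\infty$.

**Lemma 5.1** Assume (CQ), and let $I$ be $P_C$-subconvexlike. Let $(t,a)$ be a convex combination of pairs $(t_l,w_l)\in\mathbb R\times W$ with $t_l>v(w_l)$. Then for every $c\in C^i$ there is $c'\in C^i$ with $v(a+c-c')\le t$.

**Proof.** By the definition of $v$, the convex hull of $I(D)$ contains a point $(y,z,a)$ with $y_0+te-y\in Y_+^i$ and $-z\in Z_+$. For small $\eta>0$,
$$(y_0+te,O,a+c)\in(1-\eta)(y,z,a)+\eta(y',z',O)+P_C^i .$$
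The right side lies in $\operatorname{conv}I(D)+P_C^i$, which equals $I(D)+P_C^i$ by subconvexlikeness. The assertion follows. $\square$

**Theorem 5.1** Assume that

(i) (CQ) holds and the equality constraint is priced;

(ii) $I$ is $P_C$-subconvexlike for every $C$ in a dominating family;

(iii) (R3) holds.

Then (P) has a multiplier.

**Proof.** Suppose that $\delta<0$, and take $w^*$ from Lemma 3.2(b). Let $\bar v$ be the greatest convex minorant of $v$, so that $\bar v\ge\delta-w^*$. By (R3), $v$ is finite on an absorbing set. Hence $\bar v$ is finite and continuous near $O$. Combining (2) and (3) gives points $c_n\to O$ with $v(-c_n)<\delta+1/n$. Therefore $\bar v(O)=\delta$.

By Lemma 2.3, there is a point $a$ near $O$ such that $\bar v$ is finite near $a$, $\mu<\bar v(a)<\delta/2$, and $v\ge\delta/2$ on a neighbourhood of $a$. A subgradient of $\bar v$ at $a$ gives $u^*\in W^*$ with
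$$v(w)\ge\bar v(a)+\langle a-w,u^*\rangle\qquad(w\in W). \tag{5}$$
Here $u^*\neq O$, since $\bar v(a)>\mu$. Choose $C$ in the family with $|c|\le k\langle c,u^*\rangle$ on $C$, and fix $c_0\in C^i$.

For $\varepsilon>0$, Lemma 5.1 gives $c_\varepsilon\in C^i$ with $v(a+\varepsilon c_0-c_\varepsilon)\le\bar v(a)+\varepsilon$. By (5), $|c_\varepsilon|\le k\varepsilon(1+\langle c_0,u^*\rangle)$. Letting $\varepsilon\to0$ produces points tending to $a$ at which $v<\delta/2$. This is a contradiction. $\square$

**Corollary 5.1** If (A$_C$) is replaced by $P_C$-subconvexlikeness of $I$ in Definition 4.1, the entry $\aleph_0$ in Theorem 4.3 becomes $m+1$. All other entries are unchanged.

**Proof.** Use Theorem 5.1, and note that the counterexamples in Theorems 4.1(a) and 4.2 are subconvexlike. $\square$

Under a compactness assumption, we can also describe what happens when the constraint is not assumed to be priced.

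**Theorem 5.2** Assume that

(i) (CQ) holds;

(ii) $I$ is $P_C$-subconvexlike for every $C$ in a dominating family;

(iii) $v$ is lower semicontinuous and bounded below, and $\{v\le0\}$ is bounded.

Put $B=\{w:v(w)=\mu\}$. Then either (P) has a multiplier, or $O$ is an interior point of $\operatorname{conv}B$ and $B$ contains the whole boundary of $\operatorname{conv}B$. In particular, a multiplier exists if $B$ is a single point, or if $\dim W\ge2$ and $B$ is countable.

**Proof.** Suppose that there is no multiplier. Lemma 3.1(b) gives $\delta<0$, and Theorem 3.1 gives $\delta\le\mu$. By Lemma 3.2(a), for every $C$ in the family,
$$\inf_{c\in C^i}v(-c)=\delta=\mu<0. \tag{6}$$
By (iii), $B$ is nonempty and compact, and every minimizing sequence of $v$ has a cluster point in $B$.

If $O\notin\operatorname{conv}B$, some functional is positive on $B$. It is nonnegative on some $C$ in the family. But (6) shows that $B$ meets $-\operatorname{cl}C$, a contradiction. So $O\in\operatorname{conv}B$.

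Let $b$ be a boundary point of $\operatorname{conv}B$ in $W$. Choose $u^*\neq O$ attaining its minimum over $\operatorname{conv}B$ at $b$. Choose $C$ in the family with $|c|\le k\langle c,u^*\rangle$ on $C$. Apply Lemma 5.1 with $a=b$, $t\downarrow\mu$ and $c\to O$. A cluster point gives $w\in B$ with $b-w\in\operatorname{cl}C$. Hence
$$|b-w|\le k\langle b-w,u^*\rangle\le0,$$
and $b\in B$.

Finally, $O\notin B$ because $\mu<0$. Thus $O$ is not a boundary point of $\operatorname{conv}B$. $\square$

**Remark 5.1** Every such hollow set occurs. Let $B$ be compact, contain the boundary of $\operatorname{conv}B$, and satisfy $O\in\operatorname{conv}B\setminus B$. Put $r=\operatorname{dist}(O,B)$ and $f=\operatorname{dist}(\cdot,B)-r$.

For every ordering $C$, Lemma 4.1 applies with $g=\operatorname{dist}(\cdot,\operatorname{conv}B)-r$. Indeed, $f=g$ outside the interior of $\operatorname{conv}B$, and from an interior point one reaches $B$ along any ray in $-C$. So $(P_f)$ is subconvexlike for all orderings and satisfies the assumptions of Theorem 5.2. It has no multiplier, since one would satisfy $w^*\ge r>0$ on $B$, whereas $O\in\operatorname{conv}B$.
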